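# Near-Optimal Random Search from Minibatch Comparisons under Average Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider nonconvex stochastic optimization in which the only feedback is which of two points has the smaller minibatch loss. Under $L^1$-average $(L_0,L_1)$-smoothness and bounded gradient variance, the Mi2P method of Chayti et al. [2026] uses $\mathcal O(d\sigma^2/\varepsilon^4)$ function evaluations. We propose Minibatch Subspace Search (MiSS), which reuses samples across comparisons. Under the same assumptions, and with the same one-bit feedback, it uses
$$\widetilde{\mathcal O}\big(\sigma^2/\varepsilon^4+d\sigma/\varepsilon^3+d\sigma^2/\varepsilon^2\big)$$
evaluations, so the dimension no longer multiplies $\varepsilon^{-4}$. If the noise has only a $p$-th moment, $1<p\le2$, only the dimension-free term changes. In high dimension we prove a lower bound that matches up to logarithms for every $p$, even for algorithms that observe exact function values.

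## 1 Introduction

A derivative-free method must recover a descent direction in $\mathbb R^d$ from scalar measurements, and a stochastic method must average over many samples. Standard zeroth-order algorithms pay the product of these costs. This holds for finite-difference methods such as RSGF [Ghadimi and Lan, 2013], and for random search, which only compares trial points [Bergou et al., 2020, Boucherouite et al., 2024].

Our starting point is Theorem 4.5 of Chayti et al. [2026]. Their method, Mi2P, moves to the better of two random trial points as judged by a minibatch. It reaches an $\varepsilon$-stationary point with $\mathcal O(d\sigma^2/\varepsilon^4)$ evaluations. Its smoothness assumption controls only the *first* moment of $\nabla f_\xi(x)-\nabla f_\xi(y)$. We know of no better published rate under this assumption, even with function values.

Variance reduction faces two obstacles here. Recursive estimators add and subtract gradients, whereas comparisons reveal directions but not lengths. In addition, a first-moment bound allows the change in the gradient to be carried by rare samples, which a small minibatch will miss.

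**Contributions.** Let $F_0$ bound the initial gap, and set
$$\tau=1+\frac{(L_0+L_1\varepsilon)F_0}{\varepsilon^2},\qquad \nu=1+\frac\sigma\varepsilon,\qquad p'=\frac p{p-1}.$$

- **A better rate under the same assumptions.** MiSS replaces the bound $d\tau\nu^2$ of Mi2P by $\widetilde{\mathcal O}(\tau\nu^2+d\tau\nu+d\nu^2)$. Up to logarithms, the gain is a factor $\min\{d,\nu,\tau\}$.
- **Importance sampling from comparisons.** We identify the samples that matter with polylogarithmically many comparisons each, without observing any magnitude.
- **Infinite variance.** With a $p$-th noise moment, the bound is $\widetilde{\mathcal O}(\tau\nu^{p'}+d\tau\nu+d\nu^2)$.
- **Optimality.** In high dimension, exact function values can improve this bound only by logarithmic factors.

Table 1: Evaluations needed for expected gradient norm at most $\varepsilon$, omitting logarithms.

| Method | Feedback | Smoothness | Noise moment | Complexity |
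|---|---|---|---|---|
| RSGF [Ghadimi and Lan, 2013] | values | per sample, $L_1=0$ | $2$ | $d\tau\nu^2$ |
| Zeroth-order SPIDER [Fang et al., 2018, Ji et al., 2019] | values | at least mean-square, $L_1=0$ | $2$ | order $d/\varepsilon^3$ |
| Mi2P [Chayti et al., 2026] | comparisons | $L^1$-average | $2$ | $d\tau\nu^2$ |
| **MiSS** (Theorem 4.1) | comparisons | $L^1$-average | $p$ | $\tau\nu^{p'}+d\tau\nu+d\nu^2$ |
| **Lower bound**, large $d$ (Theorem 5.1) | values | $L^1$-average | $p$ | $\tau\nu^{p'}+d\tau\nu+d\nu^2$ |

## 2 Related Work

**Comparison oracles.** The gradient direction of a deterministic function can be recovered by bisection [Karabag et al., 2021, Tao et al., 2024] or by averaging signed random directions [Cai et al., 2022]. We use both ideas. Our samples need not have Lipschitz gradients or gradients bounded away from zero, so we prove the versions we need.

**Variance reduction.** Zeroth-order SPIDER attains order $d/\varepsilon^3$ with numerical values and stronger smoothness [Fang et al., 2018, Ji et al., 2019]. Chen et al. [2023] treat generalized smoothness with gradients. Our dyadic schedule follows nested and tree-based estimators [Zhou et al., 2018, Asi et al., 2021]. Searching the span of a few informative directions is also classical [Narkiss and Zibulevsky, 2005].

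**Importance sampling and heavy tails.** Sampling by gradient size is standard [Zhao and Zhang, 2015]. Our probabilities are $\ell_1$ sensitivities, a tool from the coreset literature [Dasgupta et al., 2009, Langberg and Schulman, 2010]. For heavy-tailed noise, El Bakkali et al. [2026] obtain $\widetilde{\mathcal O}(d^{p'/2}\varepsilon^{-2-p'})$ with high probability, using function values and different assumptions.

**Lower bounds.** Building on Carmon et al. [2020] and Arjevani et al. [2023], Fradin et al. [2025] show that zero-respecting first-order methods need order $\tau\nu^{p'}$ queries under first-moment smoothness. Xia and Yuan [2026] prove an $\Omega(d/\varepsilon^4)$ zeroth-order bound when only the mean is assumed smooth. First-moment smoothness thus gives no gain with gradients, but our result shows that it gives a polynomial gain without them.

## 3 Algorithmic Framework

Let $f=\mathbb E_\xi f_\xi$ on $\mathbb R^d$, where $f_\xi(x)$ is jointly measurable and differentiable in $x$. Assume $f(x_0)-\inf f\le F_0$. Write
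$$L_\varepsilon=L_0+L_1\varepsilon>0,\qquad G(x)=\varepsilon+\|\nabla f(x)\|,$$
so that $L_0+L_1\|\nabla f(x)\|\le L_\varepsilon G(x)/\varepsilon$.

### 3.1 Smoothness and noise

**Assumption 3.1** (Average smoothness). For all $x,y$,
$$\mathbb E\|\nabla f_\xi(y)-\nabla f_\xi(x)\|\le(L_0+L_1\|\nabla f(x)\|)\,e^{L_1\|y-x\|}\|y-x\|.$$

**Assumption 3.2** (Noise moment). For some $p\in(1,2]$ and all $x$, we have $\mathbb E\nabla f_\xi(x)=\nabla f(x)$ and $\mathbb E\|\nabla f_\xi(x)-\nabla f(x)\|^p\le\sigma^p$.

For $p=2$, these are Assumptions 4.3 and 4.4 of Chayti et al. [2026].

### 3.2 Comparisons

For a set $B$ of drawn samples, let $f_B=\sum_{\xi\in B}f_\xi$. A comparison returns $\operatorname{sign}(f_B(x)-f_B(y))$, with $\operatorname{sign}0=1$, and costs $2|B|$ evaluations. This is the feedback and cost measure of Mi2P. Unlike Mi2P, we let a sample enter several comparisons within one iteration.

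A *probe* of $B$ at $x$ along a unit vector $u$ draws $z$ uniformly from the ball of radius $dh$ around $x$. It returns $\operatorname{sign}(f_B(z+hu)-f_B(z-hu))$. The random center keeps the probe accurate even when $u$ depends on the samples.

We use the parameters
$$J=\lceil\log_2\nu\rceil,\quad m=2^J,\quad K=64(J+1),\quad n=\lceil(6K\nu)^{p'}\rceil,$$
$$\delta=(2dn)^{-C_0},\quad\gamma=\delta^{16},\quad\Lambda=\lceil\log_2(1/\gamma)\rceil,\quad h=\frac{\gamma\varepsilon}{8N(d+1)L_\varepsilon}.$$
Here $C_0$ is a large absolute constant, and $N$ is a deterministic bound on the number of probes per iteration. The lemmas below give such a bound, polynomial in $d,n$ and independent of $h$. Note that $\Lambda=\mathcal O(\log(dn))$.

### 3.3 Algorithm

MiSS uses two subroutines. The first, constructed in Appendix B, finds a good direction inside a given subspace.

**Lemma 3.3** (Search in a subspace). *Fix $x$ and a subspace $V$, and let $S$ be a fresh batch of size $n$. The routine $\mathrm{Dir}(S,x,V)$ costs $\mathcal O(n\Lambda\dim V)$ evaluations and returns a unit vector $v$ with*
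$$\mathbb E\min_{a\ge0}\|\nabla f(x)-av\|\le\operatorname{dist}(\nabla f(x),V)+2\sigma n^{-1/p'}+\delta G(x).$$

The second, constructed in Appendices C and D, finds a small subspace that nearly contains a gradient difference. In its cost, $d$ does not multiply $n$.

**Lemma 3.4** (Screening). *Fix $x,y$ and $b\ge1$. The routine $\mathrm{Screen}(x,y,b)$ costs $\mathcal O((n+db)\Lambda^4)$ evaluations and returns a subspace $W$ of dimension $\mathcal O(\Lambda^3)$ with*
$$\begin{aligned}\mathbb E\operatorname{dist}(\nabla f(x)-\nabla f(y),W)\le{}&91\sqrt{\Lambda/b}\;\mathbb E\|\nabla f_\xi(x)-\nabla f_\xi(y)\|\\&+4\sigma n^{-1/p'}+\delta\,(G(x)+G(y)).\end{aligned}$$
*The routine $\mathrm{Screen}(x,\varnothing,b)$ satisfies the same statement with $\nabla f(y)$, $\nabla f_\xi(y)$ and $G(y)$ replaced by zero.*

**Algorithm 1** MiSS

**Require:** $x_0$, step size $\eta=\varepsilon/(16L_\varepsilon)$, horizon $T=\lceil32\tau\rceil$.

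For $t=0,\dots,T-1$:

1. Set $\ell_t=\gcd(t,m)$ and $b_t=(91K\ell_t)^2\Lambda$.
2. If $\ell_t=m$, set $V_t=\mathrm{Screen}(x_t,\varnothing,b_t)$.
3. Otherwise set $t^-=t-\ell_t$ and $V_t=\mathrm{Screen}(x_t,x_{t^-},b_t)+\mathbb Rv_{t^-}$.
4. Draw a fresh batch $S_t$ of size $n$ and set $v_t=\mathrm{Dir}(S_t,x_t,V_t)$.
5. Set $x_{t+1}=x_t-\eta v_t$.

**Comparison with recursive gradient estimators.** SPIDER adds an estimated difference to an old gradient estimate, which requires their relative lengths. MiSS keeps only their span and lets step 4 find the combination.

### 3.4 Descent bound

Let $G_t=G(x_t)$ and $e_t=\min_{a\ge0}\|\nabla f(x_t)-av_t\|$.

**Lemma 3.5** (Descent). *Every iteration satisfies*
$$f(x_{t+1})\le f(x_t)-\eta\|\nabla f(x_t)\|+2\eta e_t+\eta G_t/16.$$

The proof is in Appendix E.

## 4 Variance Reduction from Comparisons

**Theorem 4.1.** *Under Assumptions 3.1 and 3.2, for every $d\ge1$ and $\varepsilon>0$, Algorithm 1 satisfies*
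$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|\le\varepsilon.$$
*On every run, its number of function evaluations is*
$$\mathcal O\big(\Lambda^4\tau n+\Lambda^7d(\tau\nu+\nu^2)\big)=\widetilde{\mathcal O}\big(\tau\nu^{p'}+d\tau\nu+d\nu^2\big),$$
*where the factors hidden by $\widetilde{\mathcal O}$ may depend on $p$. In particular, for $p=2$ and $\varepsilon\le\min\{\sigma,\sqrt{L_0F_0}\}$, it is*
$$\widetilde{\mathcal O}\left((L_0+L_1\varepsilon)F_0\Big(\frac{\sigma^2}{\varepsilon^4}+\frac{d\sigma}{\varepsilon^3}\Big)+\frac{d\sigma^2}{\varepsilon^2}\right).$$

The proof is in Appendix E. For $p=2$ and $d\ge\min\{\nu,\tau\}$, the first term is dominated. MiSS then attains the $d/\varepsilon^3$ rate of zeroth-order SPIDER without function values and without mean-square smoothness.

**Why the dimension separates from the sample size.** Each iteration examines about $\nu^{p'}$ samples, enough to see the rare ones that matter. Most are compared only polylogarithmically many times. Only $\widetilde{\mathcal O}(\ell_t^2)$ selected samples are examined in all $d$ directions. The selection favors large gradient differences, so its error is governed by their first moment. Over an epoch of $m$ iterations, $\ell_t^2$ averages $\mathcal O(\nu)$.

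## 5 A Matching Lower Bound

**Theorem 5.1.** *For each $p\in(1,2]$ there are $c,C>0$ with the following property. Suppose $L_1\varepsilon\le L_0$, $\min\{\tau,\nu\}\ge C$ and $d\ge C\tau\log(\tau\nu)$. Consider a randomized algorithm that observes exact values $f_\xi(x)$, may reuse samples freely, and makes at most*
$$c\,(\tau\nu^{p'}+d\tau\nu+d\nu^2)$$
*evaluations. On some instance satisfying Assumptions 3.1 and 3.2 with initial gap at most $F_0$, its output $\hat x$ has $\mathbb E\|\nabla f(\hat x)\|>\varepsilon$.*

The proof is in Appendix F. It uses the random rotations of Carmon et al. [2020], the rare-event noise of Arjevani et al. [2023], and Gaussian linear noise as in Duchi et al. [2015]. Pairing a chain with a second block of hidden directions is due to Xia and Yuan [2026]. Our construction also controls the average smoothness of the samples.

## 6 Limitations

MiSS needs the problem parameters, sample reuse, and exact comparisons at a polynomially small radius. Its constants and logarithmic factors are large, and we make no claim of practical speed. It saves evaluations but may make more comparisons than Mi2P. Theorem 5.1 does not cover small $d$ or $L_1\varepsilon>L_0$.

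## 7 Conclusion

The rate $d\sigma^2/\varepsilon^4$ can be improved polynomially under the assumptions used to analyze Mi2P, using minibatch comparisons alone. In the regime of Theorem 5.1, the minimax complexity is $\widetilde\Theta(\tau\nu^{p'}+d\tau\nu+d\nu^2)$ for both comparisons and function values.

## A Preliminaries

We choose $C_0$ so large that each of the finitely many fixed polynomials in $d,n,\Lambda$ arising in Appendices B–E is at most $1/\delta$. Note that $K,m,\nu\le n$.

Let $w$ be uniform on the unit sphere of a $k$-dimensional space, let $u$ be a unit vector in that space, and put $X=\sqrt k\,|\langle u,w\rangle|$. We use the standard bounds
$$\mathbb EX\le1,\qquad\Pr(X\le t)\le t,\qquad\Pr(\langle u,w\rangle>t)\le e^{-kt^2/2}\qquad(t>0).\tag{1}$$

**Lemma A.1** (Minibatch error). *For fixed $x$,*
$$\mathbb E\Big\|\frac1n\sum_{i=1}^n\nabla f_{\xi_i}(x)-\nabla f(x)\Big\|\le2\sigma n^{-1/p'}.$$

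*Proof.* Let $Y_i$ be the centered gradients. Symmetrization and Jensen's inequality give
$$\mathbb E\Big\|\sum Y_i\Big\|\le2\,\mathbb E\Big(\sum\|Y_i\|^2\Big)^{1/2}\le2\,\mathbb E\Big(\sum\|Y_i\|^p\Big)^{1/p}\le2n^{1/p}\sigma.\qquad\square$$

Each subroutine call in Algorithm 1 uses its own fresh *pool* $\xi_1,\dots,\xi_n$, independent of its input points. Write $g_i=\nabla f_{\xi_i}(x)$, $g_i'=\nabla f_{\xi_i}(y)$ and $g_B=\sum_{i\in B}g_i$. If there is no second point, set $g_i'=0$ and $G(y)=0$.

The *error* of a probe at $x$ is
$$\Big|\frac{f_B(z+hu)-f_B(z-hu)}{2h}-\langle g_B,u\rangle\Big|,$$
and likewise at $y$. For the analysis only, define
$$H=\sum_i(\|g_i\|+\|g_i'\|)+\gamma^{-1}\cdot(\text{sum of all probe errors in the call}).$$
On every run, a probe at $x$ with answer $\chi$ satisfies
$$\chi\langle g_B,u\rangle\ge-\gamma H,\qquad\|g_B\|\le H,\tag{2}$$
and likewise at $y$. Since $H$ depends on the whole call, we use it only in pathwise inequalities. All success events below are defined without it.

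**Lemma A.2** (Probe accuracy). $\mathbb EH\le2n\nu\,(G(x)+G(y))$.

*Proof.* Let $\omega_i$ be the average of $\|\nabla f_{\xi_i}(\cdot)-g_i\|$ over the ball of radius $(d+1)h$ around $x$. Since $L_1(d+1)h\le1$, Assumption 3.1 gives
$$\mathbb E\omega_i\le e(d+1)hL_\varepsilon G(x)/\varepsilon.$$

Condition on the pool and on everything preceding a probe, including $B$ and $u$. For $|t|\le h$, the density of $z+tu$ is at most $(1+1/d)^d\le e$ times the uniform density on that ball. Hence the conditional expectation of
$$\frac1{2h}\int_{-h}^h\|\nabla f_B(z+tu)-g_B\|\,dt$$
is at most $e\sum_i\omega_i$. This quantity bounds the probe error, because an everywhere differentiable function with integrable derivative satisfies the fundamental theorem of calculus.

There are at most $N$ probes and $e^2<8$, so the expected total error at $x$ is at most $\gamma nG(x)$. Also $\mathbb E\|g_i\|\le\|\nabla f(x)\|+\sigma\le\nu G(x)$. The same bounds hold at $y$. $\square$

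## B Directions from Comparisons

**Lemma B.1.** *For a batch $B$ in the pool and a subspace $V$, the routine $\mathrm{Dir}(B,x,V)$ uses $\mathcal O(\Lambda\dim V)$ probes. It returns a unit vector $v$, lying in $V$ if $V\ne\{0\}$, such that*
$$\|\Pi_Vg_B-av\|\le\rho:=\delta^{15}H\quad\text{for some }a\in[0,H].$$

*Proof.* If $V=\{0\}$, return any unit vector and take $a=0$. Otherwise write $g=g_B$.

We first find, in any given plane, a unit vector $w$ with $|\langle g,w\rangle|\le2\gamma H$. By (2), one probe gives antipodal unit vectors $w_\pm$ in the plane with
$$\langle g,w_+\rangle\ge-\gamma H,\qquad\langle g,w_-\rangle\le\gamma H.$$
Fix a half-circle joining them. Repeatedly probe the midpoint of the current arc, and replace $w_+$ or $w_-$ by it according to the answer. Both inequalities persist. After $\Lambda+2$ steps we have $\|w_+-w_-\|\le\gamma$, so $w=w_+$ works.

Let $u_1,\dots,u_k$ be an orthonormal basis of $V$, and put $v_1=u_1$. For $j=2,\dots,k$, find such a vector $w_j$ in $\operatorname{span}(v_{j-1},u_j)$. Let $v_j$ be a unit vector in that plane orthogonal to $w_j$. Then $w_2,\dots,w_k,v_k$ is an orthonormal basis of $V$.

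One more probe selects $v=\pm v_k$ with $\langle g,v\rangle\ge-\gamma H$. For $a=\max\{\langle g,v\rangle,0\}$, the error is at most $2\sqrt k\,\gamma H\le\rho$. $\square$

*Proof of Lemma 3.3.* Decompose
$$\nabla f(x)-\frac anv=(I-\Pi_V)\nabla f(x)+\Pi_V\Big(\nabla f(x)-\frac{g_S}n\Big)+\frac{\Pi_Vg_S-av}n.$$
Apply Lemmas A.1, A.2 and B.1, using $2\nu\delta^{15}\le\delta$. $\square$

## C Relative Magnitudes from Comparisons

We want to recover the numbers $\langle g_i,w\rangle$ up to a common factor, using one sample as a unit of length. That sample must have a non-negligible gradient. The next procedure either finds one or finds a small subspace close to all the gradients.

### C.1 Finding reference samples

Start with $U=\{0\}$ and $\mathcal R=\varnothing$. Perform $\Lambda$ rounds of the following steps, stopping if $U=\mathbb R^d$.

1. Draw $k=400\Lambda$ independent uniform unit vectors $s_1,\dots,s_k\in U^\perp$. Probe every singleton $\{i\}$ along every $s_l$, obtaining labels $\chi_{il}$.
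2. For each $l$, run a tournament on all $n$ samples. While both labels occur among the survivors, choose one survivor of each label, including the previous winner if there is one. Probe this pair along $s_l$, and eliminate the member whose label differs from the answer. Add the last winner, if any, to $\mathcal R$. Let $\chi_l$ be the surviving label.
3. If some $j$ has $\chi_{jl}=\chi_l$ for all $l$, choose the first such $j$. Draw $3200d\Lambda$ independent standard Gaussian vectors $s$ in $U^\perp$. Let $\chi_j(s)$ be the answer to a probe of $\{j\}$ along $s/\|s\|$, and let $v$ be the average of $\chi_j(s)s$. Replace $U$ by $U+\mathbb Rv$.

The cost is $\mathcal O((n+d)\Lambda^2)$ evaluations. At the end, $\dim U\le\Lambda$ and $|\mathcal R|\le400\Lambda^2$.

**Lemma C.1.** *Given the pool, there is an event of probability at least $15/16$, determined by this procedure's randomness, on which*
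$$\text{some }r\in\mathcal R\text{ has }\|g_r\|\ge\delta^4H,\qquad\text{or}\qquad\max_i\operatorname{dist}(g_i,U)\le\delta^3H.$$

*Proof.* Fix a round, condition on its past, and let $Q=\Pi_{U^\perp}$. Let $P_{ij}$ be the probability that a fresh probe of $\{j\}$ along a uniform unit vector $s\in U^\perp$ differs from $\operatorname{sign}\langle g_i,s\rangle$. Consider three events.

- **(a)** $|\langle g_i,s_l\rangle|\ge2\delta\|Qg_i\|$ for all $i,l$. By (1), this fails with probability at most $2nk\delta\sqrt d$.
- **(b)** No pair with $P_{ij}>1/400$ has $\chi_{jl}=\operatorname{sign}\langle g_i,s_l\rangle$ for all $l$. This fails with probability at most $n^2e^{-\Lambda}$.
- **(c)** If step 3 is executed, then $\|v-\mathbb E[\chi_j(s)s]\|\le1/10$, where the expectation is over a fresh direction and probe. By Chebyshev's inequality, this fails with probability at most $1/(32\Lambda)$.

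All three hold in every round with probability at least $15/16$. Assume that they do, and that $\|g_r\|<\delta^4H$ for all $r\in\mathcal R$.

Fix a tournament and write $\beta_i=\langle g_i,s_l\rangle$. Suppose $i$ eliminates $j$, and the label of $j$ is $-1$. By (2), $\beta_j\le\gamma H$ and $\beta_i+\beta_j\ge-\gamma H$. Thus $|\beta_j|\le|\beta_i|+\gamma H$. The other label is symmetric.

Every eliminated sample is connected to the last winner by at most $n$ defeats. It therefore satisfies $|\beta_j|\le\delta^4H+n\gamma H\le2\delta^4H$.

Call $i$ *large* if $\|Qg_i\|>\delta^3H$. By (a), a large sample has $|\beta_i|>2\delta^4H$ in every tournament of the round. It always survives and is labeled correctly, so
$$\chi_{il}=\chi_l=\operatorname{sign}\langle g_i,s_l\rangle\quad\text{for all }l.$$
If a large sample exists, step 3 is therefore executed. By (b), the chosen $j$ has $P_{ij}\le1/400$ for every large $i$.

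For such $i$, we have $\mathbb E[\operatorname{sign}(\langle g_i,s\rangle)s]=\sqrt{2/\pi}\,Qg_i/\|Qg_i\|$. Cauchy–Schwarz, applied along each unit direction, shows that this vector is within $2\sqrt{P_{ij}}\le1/10$ of $\mathbb E[\chi_j(s)s]$. With (c), this gives
$$\operatorname{dist}(Qg_i,\mathbb Rv)\le\tfrac15\sqrt{\pi/2}\,\|Qg_i\|\le\tfrac12\|Qg_i\|.$$
Each round thus halves the distance from every large gradient to $U$. After $\Lambda$ rounds, all distances are at most $\max\{\delta^3,2^{-\Lambda}\}H=\delta^3H$. $\square$

### C.2 Measuring against a reference

For $r\in\mathcal R$, let $u_r=\mathrm{Dir}(\{r\},x,\mathbb R^d)$. Given a unit vector $w\perp u_r$, define $\hat\beta^r\in\mathbb R^n$ as follows.

Set $\hat\beta^r_r=0$. For $i\ne r$, run Dir in the plane $\operatorname{span}(u_r,w)$ on the batches $\{i\}$ and $\{i,r\}$. Write the outputs in the basis $(u_r,w)$ as $(\cos\phi,\sin\phi)$ and $(\cos\psi,\sin\psi)$. Set
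$$\hat\beta^r_i=\begin{cases}\dfrac{\sin\phi\,\sin\psi}{\sin(\phi-\psi)},&|\sin(\phi-\psi)|\ge\delta^8,\\[6pt]0,&\text{otherwise.}\end{cases}$$
The total cost is $\mathcal O((n+d)\Lambda)$ evaluations per reference.

**Lemma C.2.** *On the event of Lemma C.1, let $w$ be orthogonal to $U$ and to all $u_r$. Then $(\langle g_i,w\rangle)_{i\le n}$ is within $\ell_\infty$-distance $\delta^3H$ of $\operatorname{span}\{\hat\beta^r:r\in\mathcal R\}$.*

*Proof.* If $H=0$, or if the second alternative of Lemma C.1 holds, the zero vector suffices. Otherwise rescale so that $H=1$, and choose $r$ with $\|g_r\|\ge\delta^4$. Lemma B.1 gives $\|g_r-au_r\|\le\rho$ with $a\ge\delta^4-\rho$. We show that $a\hat\beta^r$ is the required vector. For coordinate $r$, this follows from $|\langle g_r,w\rangle|\le\rho$.

For $i\ne r$, let $z_1=(\alpha,\beta)$ be the projection of $g_i$ on the plane, and let $z_2=(\alpha+a,\beta)$. By Lemma B.1, there are $a_1,a_2\in[0,1]$ with
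$$\|z_1-a_1(\cos\phi,\sin\phi)\|\le\rho,\qquad\|z_2-a_2(\cos\psi,\sin\psi)\|\le2\rho.$$
Hence $|\alpha\sin\phi-\beta\cos\phi|\le\rho$ and $|(\alpha+a)\sin\psi-\beta\cos\psi|\le2\rho$. Eliminating $\alpha$ gives
$$|a\sin\phi\sin\psi-\beta\sin(\phi-\psi)|\le3\rho.$$
If $|\sin(\phi-\psi)|\ge\delta^8$, then $|\beta-a\hat\beta^r_i|\le3\delta^7\le\delta^3$. Otherwise $\hat\beta_i^r=0$ and
$$a|\beta|=|\det(z_1,z_2)|\le\delta^8+5\rho,$$
so $|\beta|\le\delta^3$. $\square$

## D Proof of Lemma 3.4: Screening

Screen draws one pool, runs $\Lambda$ independent trials on it, and returns the sum of their output subspaces. Each trial proceeds as follows. Operations at $y$ are omitted when $y=\varnothing$.

1. Run the procedure of Appendix C.1 at $x$ and at $y$, and compute all reference directions $u_r$. Let $W_0$ be the span of these directions and both subspaces $U$. If $W_0=\mathbb R^d$, return it.
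2. Draw a uniform unit vector $w\in W_0^\perp$. Compute all vectors $\hat\beta^r$ at both points. Let $Z\subseteq\mathbb R^n$ be their span, and let $\kappa=\dim Z=\mathcal O(\Lambda^2)$.
3. Compute $q_i=\max\{|z_i|:z\in Z,\ \|z\|_1\le1\}$. Round $\min\{1,bq_i+1/n\}$ up to a power of two, denoted $\pi_i$. Keep each sample $i$ independently with probability $\pi_i$.
4. If more than $32(b\kappa+1)$ samples are kept, return $W_0$. Otherwise let $B_j$ be the set of kept samples with $\pi_i=2^{-j}$. Return the span of $W_0$ and the vectors $\mathrm{Dir}(B_j,x,\mathbb R^d)$ and $\mathrm{Dir}(B_j,y,\mathbb R^d)$ over all nonempty $B_j$.

There are at most $1+\log_2n$ sets $B_j$. A trial therefore costs $\mathcal O((n+db)\Lambda^3)$ evaluations and returns a subspace of dimension $\mathcal O(\Lambda^2)$. This proves the cost and dimension claims.

**The success event.** Condition on the pool, and put
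$$D=\sum_i(g_i-g_i'),\qquad\Sigma=\sum_i\|g_i-g_i'\|,\qquad\widehat D=\sum_j2^j(g_{B_j}-g'_{B_j}).$$
A trial with $W_0=\mathbb R^d$ has no error and counts as successful. Otherwise let $Q=\Pi_{W_0^\perp}$, $k=\dim W_0^\perp$ and $c_i=\|Q(g_i-g_i')\|$. For $c_i>0$, set
$$X_i=\sqrt k\,|\langle g_i-g_i',w\rangle|/c_i.$$
Indices with $c_i=0$ contribute nothing and are omitted from the sums below. Finally, let $\mathcal V=\sum_{i:\pi_i<1}c_i^2/\pi_i$.

A trial is *successful* if the event of Lemma C.1 holds at both points and the following five events hold. Each of these seven events fails with probability at most $1/16$.

- **(E1)** $\min_iX_i\ge1/(16n)$. This follows from (1) and a union bound.
- **(E2)** $\sum_ic_iX_i\le16\Sigma$. This follows from (1) and Markov's inequality.
- **(E3)** $\sum_ic_i\min\{1/X_i,16n\}\le16\Lambda\Sigma$. Indeed, (1) gives $\mathbb E\min\{1/X_i,16n\}\le1+\ln(16n)\le\Lambda$.
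- **(E4)** $\|Q(\widehat D-D)\|\le4\sqrt{\mathcal V}$. Given everything before the subsampling, the expected square of the left side is at most $\mathcal V$.
- **(E5)** At most $32(b\kappa+1)$ samples are kept.

To verify the bound for (E5), use Auerbach's lemma. It gives a basis $z^1,\dots,z^\kappa$ of $Z$ with $\|z^j\|_1=1$, in which every $z\in Z$ has coefficients at most $\|z\|_1$ in absolute value. Thus $q_i\le\sum_j|z_i^j|$. It follows that $\sum_iq_i\le\kappa$ and $\sum_i\pi_i\le2(b\kappa+1)$, and Markov's inequality applies.

A trial therefore succeeds with probability at least $9/16$.

**Error of a successful trial.** Let $\zeta=2\sqrt d\,\delta^3H$. Applying Lemma C.2 at both points gives $z\in Z$ with
$$\big||z_i|-\sqrt k\,|\langle g_i-g_i',w\rangle|\big|\le\zeta\quad\text{for all }i\le n.$$
By (E2), $\|z\|_1\le16\Sigma+n\zeta$. Consider an index with $\pi_i<1$.

If $c_iX_i>2\zeta$, then $q_i\ge|z_i|/\|z\|_1\ge c_iX_i/(2\|z\|_1)$. Since $\pi_i\ge bq_i$,
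$$\frac{c_i^2}{\pi_i}\le\frac{2\|z\|_1}b\cdot\frac{c_i}{X_i}.$$
Otherwise (E1) gives $c_i\le32n\zeta$, and $\pi_i\ge1/n$ gives $c_i^2/\pi_i\le n(32n\zeta)^2$.

Summing over $i$ and using (E1) and (E3),
$$\mathcal V\le\frac{32\Lambda}b\,\Sigma\,(16\Sigma+n\zeta)+(32n^2\zeta)^2\le\frac{32\Lambda}b(4\Sigma+n\zeta)^2+(32n^2\zeta)^2.$$

Let $W'$ be the output of the trial. By Lemma B.1 and $2^j\le n$, we have $\operatorname{dist}(\widehat D,W')\le4n\rho$. Since $W'\supseteq W_0$,
$$\operatorname{dist}(D,W')\le4\sqrt{\mathcal V}+4n\rho\le91\sqrt{\Lambda/b}\,\Sigma+\delta^2H.$$

**Combining the trials.** Given the pool, all trials fail with probability at most $2^{-\Lambda}\le\gamma$. In that case we still have $\operatorname{dist}(D,W)\le\Sigma$. Since $\Sigma$ is determined by the pool and $\Sigma\le H$,
$$\mathbb E\operatorname{dist}(D,W)\le91\sqrt{\Lambda/b}\,\mathbb E\Sigma+2\delta^2\mathbb EH.$$
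Divide by $n$. Apply Lemma A.2, with $4\delta^2\nu\le\delta$, and Lemma A.1 at both points. $\square$

## E Proofs of Lemma 3.5 and Theorem 4.1

*Proof of Lemma 3.5.* If $a$ attains the minimum defining $e_t$, then
$$\langle\nabla f(x_t),v_t\rangle\ge a-e_t\ge\|\nabla f(x_t)\|-2e_t.$$
For $0\le r\le\eta$ we have $e^{L_1r}\le2$, so Assumption 3.1 gives
$$\mathbb E_\xi\|\nabla f_\xi(x_t-rv_t)-\nabla f_\xi(x_t)\|\le\frac r{8\eta}G_t.\tag{3}$$
By Jensen's inequality, the same bound holds for $\nabla f$. Integrating over $r\in[0,\eta]$ proves the lemma. $\square$

*Proof of Theorem 4.1.* The iterates stay in a bounded set, so all expectations below are finite. Call $t$ a *root* if $\ell_t=m$. For a root, put $I_t=\{t\}$ and interpret $e_{t^-}$ as zero. Otherwise put $I_t=\{t^-,\dots,t\}$. We claim that
$$\mathbb Ee_t\le\mathbb Ee_{t^-}+\frac{2\varepsilon}K+\frac2{K\ell_t}\sum_{k\in I_t}\mathbb EG_k.\tag{4}$$

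The parameters satisfy
$$91\sqrt{\Lambda/b_t}=\frac1{K\ell_t},\qquad6\sigma n^{-1/p'}\le\frac\varepsilon K,\qquad2\delta\le\frac1{Km}.$$

Suppose $t$ is not a root, and let $W_t$ be the output of Screen. Since $V_t=W_t+\mathbb Rv_{t^-}$,
$$\operatorname{dist}(\nabla f(x_t),V_t)\le e_{t^-}+\operatorname{dist}(\nabla f(x_t)-\nabla f(x_{t^-}),W_t).$$
Applying (3) to each intermediate step gives
$$\mathbb E_\xi\|\nabla f_\xi(x_t)-\nabla f_\xi(x_{t^-})\|\le\frac18\sum_{k=t^-}^{t-1}G_k.$$
Both pools of iteration $t$ are fresh. Lemmas 3.3 and 3.4 therefore bound the expectation of $e_t$, given the past, by
$$e_{t^-}+\frac1{8K\ell_t}\sum_{k=t^-}^{t-1}G_k+\frac\varepsilon K+\frac{G_t+G_{t^-}}{Km}.$$

At a root, $\mathbb E_\xi\|\nabla f_\xi(x_t)\|\le m\varepsilon+G_t$. The same lemmas give the bound
$$\frac{m\varepsilon+G_t}{Km}+\frac\varepsilon K+\frac{G_t}{Km}.$$
This proves (4) in both cases.

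We now unroll (4). The map $t\mapsto t^-$ clears the lowest nonzero bit of $t\bmod m$. This has three consequences:

- The chain from any index to its root has at most $J+1$ members.
- An index $t$ belongs only to the chains of $t,\dots,t+\ell_t-1$.
- For each of the $J+1$ possible values of $\ell_t$, the corresponding sets $I_t$ are disjoint.

Summing over $t<T$, and using $G_k\ge\varepsilon$,
$$\sum_t\mathbb Ee_t\le\frac{2(J+1)}K\Big(T\varepsilon+\sum_k\mathbb EG_k\Big)\le\frac1{16}\sum_k\mathbb EG_k.$$

Let $\bar g=\frac1T\sum_t\mathbb E\|\nabla f(x_t)\|$. Telescoping Lemma 3.5 gives
$$\bar g\le\frac{F_0}{\eta T}+\frac3{16}(\varepsilon+\bar g)\le\frac\varepsilon2+\frac3{16}(\varepsilon+\bar g),$$
so $\bar g\le11\varepsilon/13$.

Iteration $t$ costs $\mathcal O((n+db_t)\Lambda^4)$ evaluations, where $b_t=\mathcal O(\Lambda^3\ell_t^2)$. Moreover,
$$\sum_{t<T}\ell_t^2\le m^2+\sum_{j=0}^J\frac T{2^j}\,4^j\le m^2+2Tm.$$
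Since $m<2\nu$ and $T=\mathcal O(\tau)$, the stated cost follows. $\square$

## F Proof of Theorem 5.1: Lower Bound

The starting point is the origin. Constants $c,C$ depend only on $p$ and may change between occurrences.

### F.1 The cost of one hidden direction

Let $k=\lfloor d/2\rfloor$, $\lambda\ge1$ and $v\sim\mathcal N(0,I_k/k)$. Given $v$, each sample carries an independent unbiased copy $v^\xi$, drawn from one of two models.

- **Model G.** $v^\xi=v+\mathcal N(0,\lambda^2I_k/k)$. Put $N_*=k\lambda^2$ and $\ell=\lambda$.
- **Model B.** $v^\xi=\lambda^{p'}v$ with probability $\lambda^{-p'}$, and $v^\xi=0$ otherwise. Put $N_*=\lambda^{p'}$ and $\ell=1$.

If $\|v\|\le1.1$, both models satisfy
$$\mathbb E_\xi\|v^\xi-v\|\le C\ell,\qquad(\mathbb E_\xi\|v^\xi-v\|^p)^{1/p}\le C\lambda.\tag{5}$$

**Lemma F.1.** *Fix $R\ge1$. Suppose a procedure adaptively chooses samples $\xi_t$ and vectors $y_t$ with $\|y_t\|\le R$, and observes $\langle v^{\xi_t},y_t\rangle$. There are $c_R,C_R>0$ such that, for $N_0=\lfloor c_RN_*\rfloor$ and $k\ge C_R\log(2N_*)$,*
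$$\Pr\Big(\max_{t\le N_0}\langle v,y_t\rangle>1\Big)\le\frac1{16}.$$

*Proof.* Fix the procedure's internal randomness.

In Model B, consider the run in which all answers are zero. Its queries are independent of $v$, and the actual run differs from it with probability at most $N_0/N_*$. The probability in the lemma is thus at most $N_0/N_*+N_0e^{-k/(2R^2)}$.

In Model G, orthonormalize the queries made to each sample. Each nonredundant observation becomes $\langle v,a_t\rangle$ plus fresh $\mathcal N(0,\lambda^2/k)$ noise, where $a_t$ is a unit vector determined by the past. After $N_0$ queries, the posterior of $v$ is Gaussian, with some mean $\mu$ and covariance
$$\Gamma=\frac1k\Big(I+\lambda^{-2}\sum_ta_ta_t^\top\Big)^{-1}\preceq\frac Ik.$$
Since $(I+A)^{-1}\succeq I-A$ for $A\succeq0$, we have $\mathbb E\|\mu\|^2=1-\mathbb E\operatorname{tr}\Gamma\le N_0/N_*$.

If $\langle v,y_t\rangle>1$, then $\|\mu\|>1/(2R)$ or $\langle v-\mu,y_t\rangle>1/2$. The probability in the lemma is therefore at most $4R^2N_0/N_*+N_0e^{-k/(8R^2)}$. $\square$

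### F.2 The hard function

Fix smooth, nonnegative, bounded functions with bounded first and second derivatives, as follows.

- $\psi$ is nondecreasing and vanishes on $(-\infty,1]$. Also $\psi(2)\ge1$, and $\psi'\ge1$ on $[2,3]$.
- $\phi$ is nondecreasing, with $\phi'\ge1$ on $[-1,2]$.
- $\omega$ equals $0$ on $(-\infty,2]$ and $1$ on $[3,\infty)$. It acts coordinatewise on vectors.
- $\chi$ takes values in $[0,1]$, equals $1$ on $[0,1]$, and vanishes on $[2,\infty)$.

Let $1\le M\le d/4$, and let $U=(u_1,\dots,u_M)$ be a uniformly random orthonormal frame in $\mathbb R^{d-k}$. Draw $v_1,\dots,v_M$ and their noisy copies as in Appendix F.1, independently across indices and of $U$. Call the instance *admissible* if every $\|v_j\|\in[0.9,1.1]$.

Let $\mathbf 1_{<j}\in\mathbb R^M$ have ones exactly in the coordinates below $j$. For $z\in\mathbb R^M$, $x\in\mathbb R^{d-k}$ and $y\in\mathbb R^k$, define
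$$\begin{aligned}
\theta_j(z)&=\chi\big(6\|\omega(z)-\mathbf 1_{<j}\|\big),\\
K_j(z,y)&=\chi(\|y\|/R_y)\big[4\langle v_j,y\rangle+3\psi(\langle v_j,y\rangle)\phi(z_j)\big],\\
P(z,y)&=A\sum_{j\le M}\psi(z_j)+A\sum_{j<M}\psi(z_{j+1})\phi(z_j)+\sum_{j\le M}\theta_j(z)K_j(z,y),\\
F(x,y)&=\tfrac12\|x\|^2+\tfrac12\|y\|^2-\chi(\|x\|/R_x)\,P(U^\top x,y).
\end{aligned}$$
To obtain $F_\xi$, replace $v_j$ by $v_j^\xi$ only in the linear term $4\langle v_j,y\rangle$. Then $\mathbb E_\xi F_\xi=F$.

**Constants and regularity.** Assume admissibility. The functions $\theta_j$ have disjoint supports and uniformly bounded gradients and Hessians. We choose the constants in the following order.

1. We have $\|\nabla_yK_j\|\le C_1$ uniformly over $R_y\ge1$. Set $R_y=C_1+1$.
2. The partial derivatives of $\sum_j\theta_jK_j$ in $z$ are then bounded by some $C_2$. Set $A=C_2+4$.
3. We now have $|P|\le CM$, $\|\nabla P\|\le C\sqrt M$ and $\|\nabla^2P\|\le C$. Set $R_x=C_3\sqrt M$, with $C_3$ so large that the last term of $F$ has gradient norm at most $R_x-1$.

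It follows that $F(0)-\inf F\le CM$ and $\|\nabla^2F\|\le C$.

At any point, the gradient and Hessian of $F_\xi-F$ are bounded by $C\|v_j^\xi-v_j\|$, for a single index $j$ determined by that point. By (5) and integration along segments, Assumptions 3.1 and 3.2 hold with $L_0=C\ell$, $L_1=0$ and $\sigma=C\lambda$.

**Lemma F.2.** *On an admissible instance, $\|\nabla F(x,y)\|\le1/2$ implies $\|x\|<R_x$ and $\langle u_M,x\rangle>3$.*

*Proof.* The choice of radii forces $\|x\|<R_x$ and $\|y\|<R_y$, so both radial cutoffs equal one nearby. With $z=U^\top x$, it follows that
$$|z_j-\partial_{z_j}P|\le1/2\quad\text{for all }j.\tag{6}$$

If $z_j\in[2,3]$, then $\partial_{z_j}P\ge A-C_2=4$, contradicting (6). Hence no coordinate lies in $[2,3]$, and every $\theta_i$ is locally constant. This gives $\partial_{z_j}P\ge0$, and therefore $z_j\ge-1/2$, for all $j$.

If $z_j<2$ and $z_{j+1}>3$, then $\partial_{z_j}P\ge A$, again contradicting (6). Thus $\omega(z)=\mathbf 1_{<j}$ for some $j\le M+1$.

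Suppose $j\le M$. Then $\nabla_yF=y-av_j$ for some $a\ge4$, so
$$\langle v_j,y\rangle\ge4(0.9)^2-1.1/2>2.$$
This gives $\partial_{z_j}P\ge3$, which contradicts (6) because $z_j<2$. Hence $j=M+1$. $\square$

### F.3 The costs of the stages add

Assume $d\ge CM\log(2dM\lambda)$, and take $N_0$ from Lemma F.1 with $R=2R_y$. Fix the algorithm's internal randomness and count its output as a final query. Suppose it makes fewer than $MN_0/2$ queries.

We define a simulated run with a stage counter, initially $j=1$. On a query $(x,y,\xi)$, increase $j$ for as long as $j\le M$, $\|y\|\le2R_y$ and $\langle v_j,y\rangle>1$. Stop if $j=M+1$. Otherwise answer with $F_\xi(x,y)$, computed after replacing $z_j,\dots,z_M$ by zero inside $P$.

**The simulation is faithful.** The simulated answer is correct if $\|x\|>2R_x$. It is also correct if $z_i\le1$ for all $i\ge j$. In that case $\psi(z_i)=\omega(z_i)=0$ for $i\ge j$, we have $\theta_i=0$ for $i>j$, and the nonlinear part of $K_j$ vanishes.

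Answers up to stage $j$ use only the columns $u_1,\dots,u_{j-1}$. Given these columns, all the $v_i$ and all their noisy copies, each remaining column is uniform on the unit sphere of a space of dimension at least $d/4$.

By (1), a given query has $\|x\|\le2R_x$ and $z_i>1$ for some $i\ge j$ with probability at most $Me^{-d/(32R_x^2)}$. By the condition on $d$, with probability at least $15/16$ no query does so.

**Most stages are long.** Condition on $U$ and on $v_1,\dots,v_{j-1}$ with their noisy copies. This determines the run up to its entry into stage $j$.

During that stage, each answer is a known function of one measurement $\langle v_j^\xi,y\rangle$ with $\|y\|\le2R_y$, or of none. By Lemma F.1, the stage is completed with fewer than $N_0$ answers with probability at most $1/16$.

By Markov's inequality, with probability at least $7/8$ at most $M/2$ stages are completed this quickly. The query budget then prevents the counter from reaching $M+1$.

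The instance is admissible with probability at least $15/16$, by concentration of Gaussian norms. With probability at least $3/4$, all three events hold. The output then has $z_M\le1$ or $\|x\|>2R_x$, so Lemma F.2 gives $\|\nabla F\|>1/2$ there. Averaging over the internal randomness as well, some fixed admissible instance has expected output gradient norm at least $3/8$.

### F.4 Scaling

Set $f_\xi(\cdot)=4\varepsilon rF_\xi(\cdot/r)$, with
$$\lambda=c\nu,\qquad r=C\ell\varepsilon/L_0,\qquad M=\lfloor c\tau/\ell\rfloor.$$
The hypotheses give $\tau\asymp L_0F_0/\varepsilon^2$ and $\nu\asymp\sigma/\varepsilon$. For suitable constants, the scaled instance satisfies both assumptions and has gap at most $F_0$. The hypothesis on $d$ implies the dimension conditions used above. Within the budget of Appendix F.3, the expected output gradient norm is at least $3\varepsilon/2$.

Model B gives the lower bound $\Omega(\tau\nu^{p'})$. Model G gives $\Omega(d\tau\nu)$ whenever $M\ge1$. If $M=0$, then $\tau=\mathcal O(\nu)$, and this term is $\mathcal O(d\nu^2)$.

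It remains to prove $\Omega(d\nu^2)$. Use Model G with
$$F_\xi(x,y)=\tfrac12\|y\|^2-4\langle v^\xi,y\rangle.$$
For $\|v\|\in[0.9,1.1]$, the samples are $1$-smooth and the gap is at most $10$. The scaling above therefore applies with $r=C\varepsilon/L_0$.

Each evaluation is equivalent to one linear measurement of $v^\xi$ along a unit vector. A point with $\|\nabla F\|\le1/2$ has $\|y\|\le5$ and $\langle v,y\rangle>1$. By Lemma F.1 with $R=5$, an algorithm using $ck\lambda^2$ evaluations outputs such a point with probability at most $1/16$. Averaging as before gives $\Omega(d\nu^2)$.

The largest of the three lower bounds is at least a constant times their sum. $\square$
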